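# Learning Minimum Volume Sets from a Single Nearest Neighbor: Exact Conditions for Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rankAD detector of Root, Saligrama and Qian orders a nominal sample by $K$-nearest neighbor distances and trains a kernel ranker on that order. Their main theorem asserts convergence to the minimum volume sets of a twice differentiable density without flat spots when $K=O(n^{2/5})$. We determine exactly when the method is consistent. If the number of quantization levels grows, rankAD is strongly consistent for every density if and only if $K/n\to0$ and either $K\to\infty$ or the ranking loss is differentiable. With a differentiable loss, one neighbor and two levels suffice. We then find the minimax rate for estimating the $p$-value of a smooth density on an unknown irregular support. A ranker trained on one-bit nearest neighbor labels attains it, and can be polynomially more accurate than the $K$-NN score itself.

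## 1 Introduction

An anomaly detector sees only nominal data and must decide whether a new point is unusual. At false alarm level $\alpha$, the ideal acceptance region is the smallest set of nominal probability $1-\alpha$. These sets are the upper level sets of a single function, the multivariate $p$-value.

Root, Saligrama and Qian [1], extending [2], estimate this function by training a ranking SVM to imitate $K$-nearest neighbor (K-NN) distances. Their Theorem 6 states that the learned score converges almost surely to the $p$-value. It assumes a $C^2$ density on the unit cube, no flat spots, and $K=O(n^{2/5})$. They also leave open whether the learning step improves statistically on the K-NN score.

We prove two results.

- **An exact condition for consistency (Theorem 1).** The result needs no smoothness, compact support or absence of flat spots, and the data may lie on an unknown manifold. With the hinge loss, the condition is $K\to\infty$ and $K/n\to0$. With the squared hinge or logistic loss, it is only $K/n\to0$. When the condition fails, the method fails on a density satisfying all the hypotheses of [1].
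- **A minimax rate (Theorem 9).** For a $\beta$-smooth density on an unknown support of bounded perimeter in dimension $d\ge2$, the optimal error is of order
$$\max\{n^{-\beta/(2\beta+d)},\ n^{-2\beta/((d+2)\beta+d)}\}.$$
A piecewise polynomial ranker with $K=1$ attains it. On the same class the K-NN score has error at least of order $n^{-1/(d+2)}$ for every $K=o(n)$ (Proposition 10).

The proof in [1] treats the labels as fixed and correctly ordered, and we do not rely on it. Theorem 1 gives almost sure convergence of the integrated error of the score and, without flat spots, of all decision regions. Convergence at each individual test point is proved for the ranker of Theorem 9, but not for the Gaussian kernel ranker.

Nearest neighbor estimates of minimum volume sets and $p$-values are due to Hero [3] and Zhao and Saligrama [4]. Gu, Akoglu and Rinaldo [5] later bounded K-NN radii in finite samples and derived detection guarantees for separated supports. These papers have no learning step. Minimum volume sets can also be learned by empirical risk minimization [6, 7] or by thresholding a density estimate [8, 9], and Ohn [10] gives a recent minimax theory for smooth densities on a known box. Sharp results for densities on irregular domains [11, 12] take the domain as known. We know of no earlier necessary and sufficient condition for rankAD, nor of a published minimax rate for the class in Theorem 9.

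The closest ideas come from supervised ranking [13, 14, 15]. Uematsu and Lee [14] show that population minimizers of smooth pairwise losses respect the optimal order, while the hinge loss creates ties. Bartlett and Tewari [16] find a similar role for kinks in classification. Our labels are dependent and are computed from the inputs. Moreover, a tie in the limit does not by itself imply failure, because the regularized solution might break it correctly. The use of close pairs and random mixtures in Theorem 9 follows work on integral functionals [17] and variance functions [18].

Section 2 sets up the problem. Section 3 proves the consistency theorem, and Section 4 proves the rates. Section 5 summarizes the algorithm, and Section 6 concludes.

## 2 Problem Setting & the $p$-value

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$, and let $P_n$ be the empirical measure of the first $n$. We write $B(x,r)$ for a closed ball, $|A|$ for the volume of a set, and $x^{(k)}$ for a coordinate. Constants $c,C>0$ may change from line to line.

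**Definition 1.** $P$ has *density $f$ of dimension* $d_0\in\{1,\dots,d\}$ if, for $P$-almost every $x$,
$$\lim_{r\downarrow0}\frac{P(B(x,r))}{\omega r^{d_0}}=f(x)\in(0,\infty),$$
where $\omega$ is the volume of the unit ball of $\mathbb R^{d_0}$.

By Lebesgue's differentiation theorem, this covers every density on $\mathbb R^d$ and every density on a $C^1$ submanifold.

**Definition 2.** The *$p$-value* is $p(x)=P\{f\le f(x)\}$. Put $p^-(x)=P\{f<f(x)\}$. The *error* of a score $R:\mathbb R^d\to[0,1]$ is
$$\Delta(R)=\int\operatorname{dist}\big(R(x),[p^-(x),p(x)]\big)\,dP(x).$$

The interval reflects that points of equal density may be ordered arbitrarily. We say that $f$ has *no flat spots* if $f(X_1)$ has no atoms. In that case $p^-=p$, the variable $p(X_1)$ is uniform, and $U_{1-\alpha}=\{p>\alpha\}$ is the minimum volume set of mass $1-\alpha$. Splitting according to whether $|p-\alpha|\le\sqrt{\Delta(R)}$ and using Markov's inequality gives
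$$\sup_\alpha P\big(\{R>\alpha\}\,\triangle\,U_{1-\alpha}\big)\le3\sqrt{\Delta(R)}.$$
Thus $\Delta\to0$ gives convergence of the decision regions, uniformly in $\alpha$. For a Lebesgue density that is positive almost everywhere on the unit cube, they also converge in volume within the cube.

## 3 Score Functions Learned from the K-NN Graph and Consistency

### 3.1 The Score Function

We recall rankAD, oriented so that larger scores are more nominal. Let $1\le K=K_n<n$ and $m=m_n\ge2$ be deterministic integers. Let $D_i$ be the distance from $X_i$ to its $K$th nearest neighbor among the other sample points. The ranks and the quantized preferences are
$$\hat p_i=\tfrac1n\#\{j:D_j\ge D_i\},\qquad y_{ij}=\mathbb 1\{\lceil m\hat p_i\rceil>\lceil m\hat p_j\rceil\}.$$

Write $u_i=u(X_i)$ for any function $u$, and $\langle a_{ij}\rangle=n^{-2}\sum_{i,j}a_{ij}$. Let $H$ be the reproducing kernel Hilbert space of $k(x,x')=e^{-\|x-x'\|^2/\sigma^2}$, with $\sigma$ fixed. The ranker and the score are
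$$\hat g=\arg\min_{g\in H}\ \langle y_{ij}L(g_i-g_j)\rangle+\lambda_n\|g\|_H^2,\tag{1}$$
$$\hat R_n(\eta)=\frac1n\sum_{i=1}^n\mathbb 1\{\hat g(X_i)<\hat g(\eta)\}.\tag{2}$$

We assume that $\lambda_n\to0$ and that $\lambda_n\ge n^{-a}$ for some $a$. The loss $L\ge0$ is convex, non-increasing and differentiable at every $t\le0$, with $L'(0)<0$ and $\sqrt{1+L}$ Lipschitz. Examples are the hinge loss $(1-t)_+$ of [1], its square, and $\log(1+e^{-t})$.

Let $\mathcal S$ be the set of densities on $[0,1]^d$ that are positive $C^\infty$ functions of $x^{(1)}$ with positive derivative.

**Theorem 1.** *If $m_n\to\infty$, the following are equivalent.*

*(i) $\Delta(\hat R_n)\to0$ almost surely for every $P$ having a density of any dimension.*

*(ii) $\Delta(\hat R_n)\to0$ in probability for every density in $\mathcal S$.*

*(iii) $K_n/n\to0$, and either $K_n\to\infty$ or $L$ is differentiable on $\mathbb R$.*

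*Moreover, if $L$ is differentiable and $K_n$ is bounded, then (i) holds for every sequence $m_n\ge2$.*

Almost sure convergence at every test point would imply (ii). So for the hinge loss, the condition $K=O(n^{2/5})$ of [1] must be supplemented by $K\to\infty$.

### 3.2 Theory: A Proof of Sufficiency

The proof has three steps.

1. We show that the noise in the K-NN distances is asymptotically independent of the ranker.
2. We reduce consistency to a margin property on the training sample.
3. We deduce that property from optimality, separately for growing and for fixed $K$.

Only countably many almost sure statements are used. We discard one null set and work with a fixed realization, on which subsequences may depend.

Two elementary facts will be needed. First, $y_{ij}=1$ implies $D_i<D_j$, and for each $j$ fewer than $n/m$ indices $i$ have $D_i<D_j$ and $y_{ij}=0$. Hence
$$\langle|y_{ij}-\mathbb 1\{D_i<D_j\}|\rangle\le1/m.\tag{3}$$
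Second, for a fixed measurable $u$, the strong law for U-statistics gives
$$\lim_{\theta\downarrow0}\limsup_n\,\langle\mathbb 1\{0<u_i-u_j\le\theta\}\rangle=0.\tag{4}$$

Put $N=\lceil\log n\rceil$.

**Lemma 2.** *There is a polynomial $q_n$ of degree less than $N$ with $|\hat g-q_n|\le\delta_n$ on $B(0,N^{1/4})$, where $\delta_n$ is deterministic and $\delta_n^{1/N}\to0$.*

**Proof.** Comparing with $g=0$ in (1) gives
$$\langle y_{ij}L(\hat g_i-\hat g_j)\rangle+\lambda_n\|\hat g\|_H^2\le L(0).\tag{5}$$
For a unit vector $v$, the functional $g\mapsto\partial_v^Ng(x)$ on $H$ has squared norm $(2N)!/(N!\sigma^{2N})\le(2/\sigma)^{2N}N!$. The Taylor polynomial at $0$ therefore works with
$$\delta_n=\sqrt{L(0)n^a}\,(2N^{1/4}/\sigma)^N/\sqrt{N!},$$
and $\delta_n^{1/N}=O(N^{-1/4})$. ∎

For a fixed function $u$, let $\mathcal C_n(u)$ consist of the sets $\{u\in I,\ q\in I'\}$, where $I,I'$ are intervals and $q$ is a polynomial of degree less than $N$. This class has VC dimension $O(N^d)$, as does the class of its pairwise symmetric differences. The VC inequality [19, Ch. 12] and the Borel–Cantelli lemma give, over both classes,
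$$\sup_A|P_n(A)-P(A)|\to0\quad\text{a.s.}\tag{6}$$

Let $V_i=n\omega f(X_i)D_i^{d_0}/K$, and let $G_K$ be the mean of $K$ independent standard exponential variables.

**Lemma 3.** *If $K/n\to0$, then for each $t>0$ with $t\ne1$, almost surely*
$$\sup_{A\in\mathcal C_n(f)}\Big|\frac1n\sum_i\mathbb 1\{X_i\in A,\ V_i\le t\}-P(A)\Pr(G_K\le t)\Big|\to0.$$

**Proof.** Given $X_i=x$, the event $V_i\le t$ says that the ball about $x$ of radius $(Kt/(n\omega f(x)))^{1/d_0}$ contains at least $K$ other sample points. This count is binomial. By Definition 1, its mean $\mu_n(x)$ satisfies $\mu_n(x)/K\to t$ for almost every $x$. Hence
$$\Pr(V_i\le t\mid X_i=x)-\Pr(G_K\le t)\to0.$$
Indeed, this is the Poisson limit along subsequences with $K$ constant, and Chebyshev's inequality along those with $K\to\infty$. By dominated convergence, the expectation of the average is within $o(1)$ of $P(A)\Pr(G_K\le t)$, uniformly in $A$.

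Consider the $n$ with $K\le n^{1/4}$. As in [1], Stone's cone lemma [19, Cor. 11.1] shows that moving one sample point changes at most $CK$ summands. By McDiarmid's inequality, for fixed $A$ a deviation of $\theta$ from the mean has probability at most $2e^{-c\theta^2\sqrt n}$. The class has a $\theta$-net in $L^1(P)$ of size $\exp(O_\theta(N^d))$ [20, Thm. 2.6.4]. A union bound over the net, Borel–Cantelli, and (6) for symmetric differences prove the claim.

Consider the $n$ with $K>n^{1/4}$. By the strong law, all but $o(n)$ indices satisfy $|\mu_n(X_i)/K-t|\le|t-1|/2$. For each such index, Chernoff's bound gives $\mathbb 1\{V_i\le t\}=\mathbb 1\{t>1\}$ except with conditional probability $e^{-cK}$. A union bound and Borel–Cantelli finish the proof. ∎

**Lemma 4.** *There are $s_{ij}\in-\partial L(\hat g_i-\hat g_j)$ such that, for each bounded measurable $b$, almost surely*
$$\langle y_{ij}s_{ij}(b_i-b_j)\rangle\to0.$$
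*Every choice of subgradients satisfies $\langle y_{ij}s_{ij}^2\rangle\le C$, where $C$ depends only on $L$.*

**Proof.** Since $\sqrt{1+L}$ is Lipschitz, $s_{ij}^2\le C(1+L(\hat g_i-\hat g_j))$. The second claim follows from (5).

The optimality condition for (1) supplies $s_{ij}$ such that $\langle y_{ij}s_{ij}(b_i-b_j)\rangle=2\lambda_n(\hat g,b)_H$ for all $b\in H$. For fixed $b$, the right side is $O(\sqrt{\lambda_n})$ by (5). The space $H$ is dense in $L^2(P)$ [21, Thm. 4.63]. Cauchy–Schwarz and the strong law therefore extend the limit to bounded measurable $b$. ∎

We say that $\hat g$ *separates* $u$ along a subsequence if, along it,
$$\lim_{\delta\downarrow0}\limsup_n\,\langle\mathbb 1\{u_i>u_j,\ \hat g_i-\hat g_j\le\delta\}\rangle=0.$$
Let $\Delta_u$ be the error of Definition 2 with $u$ in place of $f$.

**Lemma 5.** *If $\hat g$ separates a fixed function $u$ along a subsequence, then $\Delta_u(\hat R_n)\to0$ along it.*

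**Proof.** Put
$$M_\delta(g;\mu,\nu)=(\mu\otimes\nu)\{(x,x'):u(x)>u(x'),\ g(x)-g(x')\le\delta\}.$$
By (2),
$$\hat R_n(x)\ge P_n\{u<u(x)\}-P_n\{u<u(x),\ \hat g\ge\hat g(x)\},$$
$$\hat R_n(x)\le P_n\{u\le u(x)\}+P_n\{u>u(x),\ \hat g<\hat g(x)\}.$$
With (6), this gives $\Delta_u(\hat R_n)\le M_0(\hat g;P,P_n)+M_0(\hat g;P_n,P)+o(1)$.

For $g=q_n$, the sections of the set defining $M_\delta$ belong to $\mathcal C_n(u)$. Lemma 2 and (6) therefore give
$$M_0(\hat g;P,P_n)\le M_{2\delta_n}(q_n;P_n,P_n)+o(1)\le M_{4\delta_n}(\hat g;P_n,P_n)+o(1)\to0.$$
The other term is bounded in the same way. ∎

**Proposition 6.** *If $u$ is fixed and $\langle\mathbb 1\{u_i>u_j,\ y_{ij}=0\}\rangle\to0$ along a subsequence, then $\hat g$ separates $u$ along it.*

**Proof.** Replacing $u$ by $\arctan u$, we may assume that it is bounded. Since $y_{ij}=1$ implies $y_{ji}=0$, we have $\langle y_{ij}\mathbb 1\{u_i<u_j\}\rangle\to0$. Apply Lemma 4 with $b=u$. The negative terms contribute $o(1)$ by Cauchy–Schwarz, so
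$$\langle y_{ij}s_{ij}(u_i-u_j)_+\rangle\to0.$$

There is $\delta>0$ such that $s_{ij}\ge|L'(0)|/2$ whenever $\hat g_i-\hat g_j\le\delta$. Thus, for each $\theta>0$, only $o(n^2)$ pairs have $u_i-u_j>\theta$ and $\hat g_i-\hat g_j\le\delta$. Now use (4). ∎

For fixed $K$ the preferences remain noisy, and we need their limit law. Consider a subsequence on which $K$ is constant and $m$ is either constant or tends to infinity. Let $F=f(X_1)$, and let $G$ be an independent copy of $G_K$. Then $T=G/F$ has a positive density on $(0,\infty)$. Put $\ell(t)=\lceil m\Pr(T\ge t)\rceil$ if $m$ is constant, and $\ell(t)=-t$ otherwise. With primes on random variables denoting independent copies, define
$$\pi(v,v')=\Pr\{\ell(G/v)>\ell(G'/v')\}.$$
The function $\ell$ is non-increasing and non-constant, and $G$ has a positive density. So $\pi$ is positive, continuous, strictly increasing in $v$ and strictly decreasing in $v'$.

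**Lemma 7.** *On such a subsequence, let $W_i=\hat g_i-c_n$ for some numbers $c_n$. Suppose that the empirical law of $(f_i,W_i)$ converges weakly on $(0,\infty)\times[-\infty,\infty]$ to the law of $(F,W)$. Then, for bounded continuous $\Psi$,*
$$\langle y_{ij}\Psi(f_i,W_i,f_j,W_j)\rangle\to\mathbb E[\pi(F,F')\Psi(F,W,F',W')].$$

**Proof.** By Lemma 2, replacing $\hat g$ by $q_n$ does not change weak limits. Lemma 3 and (6) then show that the empirical law of $(f_i,W_i,V_i)$ converges to that of $(F,W,G)$, with $G$ independent of $(F,W)$.

The numbers $T_i=V_i/f_i$ are proportional to $D_i^{d_0}$. Since $T$ has a continuous law, their empirical distribution function converges uniformly. Hence $y_{ij}=\mathbb 1\{\ell(T_i)>\ell(T_j)\}$ for all but $o(n^2)$ pairs; when $m\to\infty$ this is (3). The indicator is almost surely continuous under the limit law. Integrating out $G$ and $G'$ gives the result. ∎

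**Proposition 8.** *If $L$ is differentiable, every such subsequence has a further subsequence along which $\hat g$ separates $f$.*

**Proof.** Let $c_n$ be a median of $\hat g_1,\dots,\hat g_n$. By tightness, pass to a subsequence on which Lemma 7 applies.

The limit $W$ is finite. Indeed, $\Pr(W\le0)\ge1/2$ and $\pi>0$. If $\Pr(W=\infty)>0$, the empirical risk would have lower limit at least $cL(1-M)$ for every $M$, contradicting (5). The value $-\infty$ is excluded in the same way.

For a real variable $Y$ defined jointly with $F$, put $J(Y)=\mathbb E[\pi(F,F')L(Y-Y')]$. We claim that $W$ minimizes $J$. By Lemma 7 and (1), for each $g\in H$,
$$J(W)\le\liminf_n\langle y_{ij}L(\hat g_i-\hat g_j)\rangle\le\limsup_n\langle y_{ij}L(g_i-g_j)\rangle.$$
Let $g$ approximate $\phi\circ f$ in $L^2(P)$, where $\phi$ belongs to a countable family of bounded continuous functions that is dense in $L^2$ of the law of $F$. Since $|L(t)-L(t')|\le C|t-t'|(1+|t|+|t'|)$, we get $J(W)\le J(\phi(F))$. By density, the same holds for every bounded measurable $\phi$.

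For bounded $Y$, Jensen's inequality gives $J(Y)\ge J(\mathbb E[Y\mid F])\ge J(W)$. For general $Y$ with $J(Y)<\infty$, clip $Y$ to $[-M,M]$. The clipped loss is at most $L(0)+L(Y-Y')$, so dominated convergence proves the claim.

Let $s=-L'$. For bounded measurable $b$, differentiate $J(W+\theta b(F,W))$ at $\theta=0$. The derivative of the integrand is dominated by $C\pi(F,F')\sqrt{1+L(W-W')}$. We obtain $\Lambda(F,W)=0$ almost surely, where
$$\Lambda(v,w)=\mathbb E\big[\pi(v,F')s(w-W')-\pi(F',v)s(W'-w)\big]$$
and both terms are integrable for almost every $(v,w)$.

Suppose that $v_1>v_2$ and $w_1\le w_2$. Since $s$ is nonnegative and non-increasing, the integrand at $(v_1,w_1)$ is at least the integrand at $(v_2,w_2)$. The inequality is strict, because $\pi$ is strictly monotone and one of $s(w_1-W')$ and $s(W'-w_1)$ is positive. So $\Lambda$ cannot vanish at both points.

It follows that $F>F'$ implies $W>W'$ almost surely. Apply the portmanteau theorem to the closed sets $\{F\ge F'+\theta,\ W-W'\le\delta\}$, let $\delta\downarrow0$, and use (4). This gives separation. ∎

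We can now prove that (iii) implies (i), together with the last assertion of Theorem 1. Every subsequence has a further subsequence on which each of $K$ and $m$ is constant or tends to infinity.

- If $K\to\infty$, then also $m\to\infty$. Lemma 3 shows that the empirical law of $V_i$ tends to the point mass at $1$. Since $D_i^{d_0}$ is proportional to $V_i/f_i$, (3) and (4) give the hypothesis of Proposition 6 with $u=\log f$.
- If $K$ is constant, then $L$ is differentiable and Proposition 8 applies.

In either case Lemma 5 gives $\Delta(\hat R_n)\to0$ along a further subsequence. Hence it tends to zero along the whole sequence. ∎

### 3.3 Theory: A Proof of Necessity

Clearly (i) implies (ii). We assume (ii) and prove the two parts of (iii).

**The ratio $K/n$ tends to zero.** Suppose that $K/n\to\gamma\in(0,1]$ along a subsequence. Put $r(x)=\inf\{t:P(B(x,t))\ge\gamma\}$. For a positive density on the cube, this quantile is jointly continuous in $(x,\gamma)$. Uniform convergence of $P_n$ over balls then gives $\max_i|D_i-r(X_i)|\to0$ almost surely.

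For the uniform density, scaling shows that $r$ is twice as large at a corner as at the center. Take $f(x)=1+\theta(x^{(1)}-\frac12)$ with $\theta>0$ small. Then $r$ is still larger at $(1,\dots,1)$ than at the center. So a set of pairs of positive measure has both $r(x)>r(x')$ and $p(x)>p(x')$.

By (3), (4), Proposition 6 and Lemma 5, we have $\Delta_{-r}(\hat R_n)\to0$. Together with (ii), this gives
$$P\{r>r(x)\}\le p(x)\le P\{r\ge r(x)\}$$
almost everywhere. Thus $r(x)>r(x')$ implies $p(x)\le p(x')$ for almost all pairs, a contradiction.

**A kink forces $K\to\infty$.** Suppose that $K$ is constant along a subsequence and that $L$ is not differentiable at some $t_0>0$.

*Step 1: a gap.* Let $\bar s(t)=-L'(t+)$, and let $2c_0$ be the size of its jump at $t_0$. Choose $\varrho\in(0,1)$ so that $\varrho\bar s(-t_0)$ is the midpoint of this jump. By monotonicity,
$$|\bar s(t)-\varrho\bar s(-t)|\ge c_0\quad\text{for all }t.\tag{7}$$
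Here $\pi(v,v')=\Pr(G/v<G'/v')$. We can therefore choose $0<v_0<v_1$ with $v_0+v_1=2$ and
$$\pi(v_0,v_1)=\varrho\,\pi(v_1,v_0).\tag{8}$$
Let $f_*$ equal $v_0$ on the half cube $\{x^{(1)}<1/2\}$ and $v_1$ on the other half.

*Step 2: the ranker orders the training sample.* Fix $f\in\mathcal S$. By (ii), pass to a subsequence on which $\Delta(\hat R_n)\to0$ almost surely.

The oscillation of $\hat g$ on the cube is eventually bounded away from zero. Otherwise $s_{ij}\to|L'(0)|$ uniformly along a further subsequence. Lemmas 4 and 7 would then give $\mathbb E[\pi(F,F')(F-F')]=0$. This is impossible, because $\pi(v,v')>\pi(v',v)$ when $v>v'$.

We use the Brudnyi–Ganzburg inequality [22]: for a polynomial $q$ of degree at most $N$ and a measurable $E\subset[0,1]^d$ of positive volume,
$$\sup_{[0,1]^d}|q|\le(4d/|E|)^N\sup_E|q|.$$
Apply it to $q_n-t$ and $E_t=\{x\in[0,1]^d:|q_n(x)-t|\le\delta_n\}$. We get
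$$\sup_t|E_t|\le4d(C\delta_n)^{1/N}\to0.$$
By (6), also $\sup_tP_n(E_t)\to0$. Two consequences follow. The largest group of equal values $\hat g_i$ has size $o(n)$. Also, (6) extends to the sets $\{f\in I,\ \hat g\in I'\}$.

The sets $\{p\le t<\hat R_n\}$ and $\{\hat R_n\le t<p\}$ have this form. Integrating over $t$ gives $\int|\hat R_n-p|\,dP_n\to0$. Relabel the sample so that $\hat g_1\le\dots\le\hat g_n$. Then $\hat R_n(X_i)=i/n+o(1)$ uniformly in $i$. Hence, for each $z$, the sets $\{i:i\le nz\}$ and $\{i:p(X_i)\le z\}$ differ in $o(n)$ indices.

*Step 3: passage to a limit.* Regard $y_{ij}$ and $\bar s(\hat g_i-\hat g_j)$ as step functions $y^n$ and $s^n$ of $(z,z')\in[0,1]^2$. Let $Q_f$ be the quantile function of $F$. Then:

- (a) $s^n\ge0$ is non-increasing in $z$ and non-decreasing in $z'$, and $|s^n(z,z')-\varrho s^n(z',z)|\ge c_0$.
- (b) $\iint y^n(s^n)^2\le C$, with $C$ depending only on $L$.
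- (c) $y^n\to\pi(Q_f(z),Q_f(z'))$ weakly in $L^2$.
- (d) $\iint y^ns^n(\mathbb 1\{z\le z_0\}-\mathbb 1\{z'\le z_0\})\to0$ for every rational $z_0$.

Property (a) follows from the relabeling and (7), and (b) follows from Lemma 4. Step 2 and Lemma 7 give (c) on rectangles, which suffices because $0\le y^n\le1$.

For (d), use Lemma 4 with $b=\mathbb 1\{p\le z_0\}$, then Step 2 and Cauchy–Schwarz. Replacing $s_{ij}$ by $\bar s(\hat g_i-\hat g_j)$ costs $o(1)$: the jumps of $\bar s$ sum to at most $|L'(0)|$, and each is hit by $o(n^2)$ pairs, uniformly over the jumps.

Now take densities in $\mathcal S$ converging almost everywhere to $f_*$, and select arrays diagonally. We obtain one sequence satisfying (a), (b) and (d), for which $y^n$ converges weakly to $\pi_*$. Here $\pi_*=\pi(v_k,v_l)$ on $I_k\times I_l$, with $I_0=(0,v_0/2)$ and $I_1=(v_0/2,1)$.

By (a), the functions $\arctan s^n$ have uniformly bounded variation. So along a subsequence $s^n$ converges almost everywhere to some $s$ with values in $[0,\infty]$. By (b), $\iint\pi_*\min(s,M)^2\le C$ for every $M$, and hence $s\in L^2$. Also $\iint y^n(s^n-M)_+\le C/M$, so we may pass to the limit in (d). This yields
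$$\int_0^1\big[\pi_*(z,z')s(z,z')-\pi_*(z',z)s(z',z)\big]\,dz'=0\quad\text{for a.e. }z.\tag{9}$$

*Step 4: contradiction.* As $z$ varies in one interval $I_k$, the weights in (9) are fixed, while $s(z,z')$ and $-s(z',z)$ are both non-increasing. Their weighted integral is constant, so neither depends on $z$, up to null sets. Thus $s$ equals a constant $s_{kl}$ almost everywhere on $I_k\times I_l$.

For $z\in I_1$, equation (9) now reads $\pi(v_1,v_0)s_{10}=\pi(v_0,v_1)s_{01}$. By (8), $s_{10}=\varrho s_{01}$. But (a) gives $|s_{10}-\varrho s_{01}|\ge c_0$. This contradiction completes the proof of Theorem 1. ∎

## 4 Score Functions Learned from One Bit and Finite-Sample Rates

### 4.1 Altering the Ranker

A fixed $K$ makes the labels noisy but keeps their bias small. We now show that this exchange can be optimal.

Let $d\ge2$, $\beta\ge1$ and $0<\kappa\le1$. Let $\mathcal F$ be the class of Lebesgue densities $f=\varphi\mathbb 1_\Omega$, with $\Omega\subset[0,1]^d$ measurable and unknown, such that
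$$\|\varphi\|_{C^\beta([0,1]^d)}\le A,\qquad|\Omega\setminus(\Omega+v)|\le A\|v\|^\kappa,\qquad P\{f\in I\}\le A|I|$$
for all vectors $v$ and intervals $I$. The Hölder norm uses derivatives up to order $\lceil\beta\rceil-1$, so $\beta=1$ means Lipschitz. For $\kappa=1$ the second condition bounds the perimeter of $\Omega$. The third is a quantitative form of having no flat spots. Put
$$\varepsilon_n=\max\big\{n^{-1/(2+d/\beta)},\ n^{-2/(2+d/\beta+d/\kappa)}\big\}.$$

As in [1], split the sample into two halves, here $X_1,\dots,X_n$ and $Z_1,\dots,Z_n$. With $\omega$ the volume of the unit ball of $\mathbb R^d$, set
$$h=\lceil\varepsilon_n^{-1/\beta}\rceil^{-1},\qquad r=\min(\varepsilon_n^{1/\kappa},n^{-1/d}),\qquad\tau=n\omega r^d.$$
Checking the two possible values of $r$ shows that
$$\tau\le\omega,\qquad h^\beta+r^\kappa+(n\tau h^d)^{-1/2}\le C\varepsilon_n.\tag{10}$$
The label of $X_i$ is its nearest neighbor distance quantized to one bit:
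$$y_i=\mathbb 1\{\min\nolimits_l\|X_i-Z_l\|\le r\}.$$

Partition the cube into cells $Q$ of side $h$. Let $a_i$ be the vector of monomials of degree less than $\beta$, evaluated at $X_i$. By Lewis's theorem [23, 24], within each cell there are weights $w_i>0$ with
$$w_i^2=a_i^{\top}M^{-1}a_i,\qquad M=\sum_{X_j\in Q}a_ja_j^{\top}/w_j,$$
where the inverse is taken on the span of these vectors. On $Q$, let $\hat g$ be the polynomial of degree less than $\beta$ that minimizes
$$\sum_{X_i\in Q}w_i^{-1}\big(y_i/\tau-g(X_i)\big)^2.\tag{11}$$
If there are several, take the one with the smallest coefficient norm.

This $\hat g$ is a pairwise least squares ranker in the sense of [25]. It minimizes $\sum_{i,j}(w_iw_j)^{-1}[(y_i-y_j)/\tau-(g_i-g_j)]^2$ over all piecewise polynomials. Define $\hat R_n$ by (2).

**Theorem 9.** *The following hold, with (a) and (b) for all large $n$ and with constants depending only on $d,\beta,\kappa,A$.*

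*(a) $\sup_{f\in\mathcal F}\mathbb E\,\Delta(\hat R_n)\le C\varepsilon_n$.*

*(b) If $A\ge A_0(d,\beta)$, every score $R$ computed from $2n$ observations satisfies $\sup_{f\in\mathcal F}\mathbb E\,\Delta(R)\ge c\varepsilon_n$.*

*(c) For every density $f\in C^\beta([0,1]^d)$ without flat spots, almost surely $\hat R_n\to p$ uniformly on each set $\{f\ge t\}$, $t>0$. This includes points on the boundary of the cube.*

### 4.2 Proof of the Upper Bounds

**Proof of (a).** *The target.* Put $f_r(x)=P(B(x,r))/(\omega r^d)$ and $\psi(t)=[1-(1-\tau t/n)^n]/\tau$. Then
$$\mu(x):=\mathbb E[y_i/\tau\mid X_i=x]=\psi(f_r(x)).$$
On $[-A,A]$ we have $\psi'\ge c$, and each derivative of $\psi$ is bounded uniformly in $n$. So $g^*=\psi\circ\varphi$ has bounded $C^\beta$ norm. Its cellwise Taylor polynomial $\bar g$ satisfies $|\bar g-g^*|\le Ch^\beta$.

Separating the cases $x+v\in\Omega$ and $x+v\notin\Omega$ gives
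$$\int|\mu-g^*|\,dP\le C\sup_{\|v\|\le r}\int_\Omega|f(x+v)-f(x)|\,dx\le Cr^\kappa.\tag{12}$$

*Stability of the fit.* In a cell put $e_i=M^{-1/2}a_i/w_i$. These are unit vectors, and $\sum_iw_ie_ie_i^{\top}$ is the identity on their span. Taking traces gives $\sum_iw_i\le C$.

For responses $v_j$, the weighted least squares fit at $X_i$ is $w_ie_i^{\top}\sum_je_jv_j$. The fit reproduces polynomials. Writing $S_Q=\sum_{X_j\in Q}e_jy_j$, we therefore have
$$\sum_{X_i\in Q}|\hat g_i-\bar g_i|\le C\sum_{X_i\in Q}|\mu_i-\bar g_i|+\frac C\tau\big\|S_Q-\mathbb E[S_Q\mid X]\big\|.\tag{13}$$

*The noise.* Let $N_Q(z)$ count the $X_i$ in $Q\cap B(z,r)$. Deleting $Z_l$ changes $S_Q$ by at most $N_Q(Z_l)$ in norm. The count $N_Q(z)$ is binomial with mean at most $A\tau\le C$, so $\mathbb EN_Q(z)^2\le C\,\mathbb EN_Q(z)$. The Efron–Stein inequality, applied conditionally on $X$, gives
$$\mathbb E\big\|S_Q-\mathbb E[S_Q\mid X]\big\|^2\le n\,\mathbb EN_Q(Z_1)^2\le Cn\tau P(Q).$$
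Since $\sum_Q\sqrt{P(Q)}\le h^{-d/2}$, equations (10), (12) and (13) yield $\mathbb E\int|\hat g-\bar g|\,dP_n\le C\varepsilon_n$.

The functions $\mathbb 1_Q\min(1,|q|)$, with $q$ a polynomial of degree less than $\beta$, form a VC-subgraph class of bounded index with envelope $\mathbb 1_Q$. The expected supremum of $|P_n-P|$ over this class is at most $C\sqrt{P(Q)/n}$ [20, Thms. 2.6.7 and 2.14.1]. Summing over cells gives
$$\mathbb E\int\min(1,|\hat g-g^*|)\,d(P+P_n)\le C\varepsilon_n.\tag{14}$$

*From the ranker to the score.* The distribution function $\Phi$ of $g^*(X_1)$ is Lipschitz, and $p=\Phi\circ g^*$ on $\Omega$. So $e=|\Phi\circ\hat g-p|$ is at most $C\min(1,|\hat g-g^*|)$ on $\Omega$.

If $\mathbb 1\{\hat g(x')<\hat g(x)\}\ne\mathbb 1\{p(x')<p(x)\}$, then $|p(x)-p(x')|\le2\max(e(x),e(x'))$. Let $\xi_n$ be the Kolmogorov distance between the empirical law of the $p(X_i)$ and the uniform law. Integrating over $x\sim P$ and $x'\sim P_n$ gives
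$$\Delta(\hat R_n)\le4\int e\,d(P+P_n)+3\xi_n.$$
Now use (14) and $\mathbb E\xi_n\le Cn^{-1/2}\le C\varepsilon_n$. ∎

**Proof of (c).** Fix $t>0$ and consider the cells on which $f\ge t/2$. The quantity $nh^d$ grows polynomially, and $r/h\to0$. So with probability $1-O(n^{-2})$, the following hold for all these cells:

- $Q$ contains at most $Cnh^d$ of the $X_i$, of which $o(nh^d)$ lie within $r$ of the boundary of the unit cube.
- $\sup_zN_Q(z)\le\log n$.
- $\sup_Q|q|\le C(nh^d)^{-1}\sum_{X_i\in Q}|q(X_i)|$ for every polynomial $q$ of degree less than $\beta$.

The first two are binomial tail bounds, the second on a grid of mesh $n^{-1/d}$. The third follows from equivalence of norms on polynomials and Bernstein's inequality on a finite net of $\{\sup_Q|q|=1\}$.

Condition on such an $X$ and reveal the $Z_l$ one at a time. Each coordinate of $S_Q$ gives a Doob martingale with increments at most $b=2\log n$. Its conditional variances sum to at most $v=n\int N_Q^2\,dP\le Cn\tau h^d\log n$. Freedman's inequality [26] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2v+2bx))$. For $x=\theta n\tau h^d$ with $\theta$ fixed, this is summable over cells and over $n$, by (10).

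At distance more than $r$ from the boundary we have $|\mu-g^*|\le Cr$, and elsewhere this difference is bounded. Thus (13) gives $\hat g-g^*\to0$ uniformly on $\{f\ge t\}$, almost surely. Since $\psi'\ge c$ and $f(X_1)$ has a continuous law, it follows that
$$\limsup_n\sup_{\{f\ge t\}}|\hat R_n-p|\le P\{f<t\}.$$
The right side tends to zero as $t\downarrow0$, while the sets $\{f\ge t\}$ increase. ∎

### 4.3 Proof of the Lower Bound

We raise the density slightly in some cells. When the second term of $\varepsilon_n$ dominates, we hide the change by cutting small holes in the support.

*The prior.* Let $f_0(x)=\frac12+x^{(1)}$. In this subsection, $\ell$, $1/h$ and $1/\rho$ are powers of two with
$$\varepsilon:=\ell^{-d}\asymp\varepsilon_n,\qquad C_1\varepsilon^{1/\beta}\le h<2C_1\varepsilon^{1/\beta},\qquad\varepsilon^{1/\kappa}\le\rho<2\varepsilon^{1/\kappa}.$$
Tile the half cube $\{x^{(2)}\le\frac12\}$ by cells $Q_j$ of side $h$. Let $\chi_j$ be a rescaled copy of a fixed smooth, radially non-increasing bump. It is supported in the ball inscribed in $Q_j$ and equals $1$ on the concentric ball $B_j$ of radius $h/4$. For independent fair bits $\theta_j$, put
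$$\varphi=\frac{f_0}{1-\varepsilon\sum_j\theta_j\chi_j}.$$
For a large constant $C_1$, we have $\|\varphi\|_{C^\beta}\le C$ and $\partial_1\varphi\ge\frac12$.

*Case I: $d/\kappa\le2+d/\beta$.* Let $\Omega$ be the cube. Here $nh^d\varepsilon^2\le C$.

*Case II: $d/\kappa>2+d/\beta$.* Here
$$n^2\rho^dh^d\varepsilon^2\le C,\qquad n\rho^d\le C,\qquad\ell\rho=o(h).\tag{15}$$
Divide each $Q_j$ with $\theta_j=1$ into blocks of side $\ell\rho$. Independently in each block, choose one of its $1/\varepsilon$ subcubes of side $\rho$ uniformly, and draw $U$ uniformly from $[0,1]$. Delete the part of that subcube on which $\chi_j>U$. Let $\Omega$ be the unit cube with these holes removed. A point $x\in Q_j$ is deleted with probability exactly $\varepsilon\chi_j(x)$.

There are at most $\varepsilon\rho^{-d}$ holes. Each hole $O$ is convex and lies in a cube of side $\rho$, so
$$|(O+v)\setminus O|\le C\rho^{d-1}\min(\|v\|,\rho)\le C\rho^{d-\kappa}\|v\|^\kappa.$$
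Since $\varepsilon\le\rho^\kappa$, we get $|\Omega\setminus(\Omega+v)|\le C\|v\|^\kappa$. In both cases $\zeta=\int_\Omega\varphi=1+O(\varepsilon)$, and $f=\varphi\mathbb 1_\Omega/\zeta$ belongs to $\mathcal F$ when $A\ge A_0$.

Observe a Poisson process of intensity $4n\varphi\mathbb 1_\Omega$. Except with probability $e^{-cn}$, it supplies $2n$ independent draws from $f$. It therefore suffices to bound the Bayes risk in this model, in which different cells are independent.

*Reduction to testing.* Fix $j$, and condition on the parameters and points outside $Q_j$. Let $\Gamma$ be the distribution function of $\varphi(X_1)$, and let $\Gamma_j$ be its value when $\theta_j=0$.

We have $\Gamma(t)=\zeta^{-1}\int\mathbb 1_\Omega\,\varphi\,\mathbb 1\{\varphi\le t\}$. Changing $\theta_j$ changes the integrand only on $Q_j$. The change is $O(\varepsilon)$, except on holes of total volume at most $\varepsilon h^d$ and on a slab of volume $O(\varepsilon h^{d-1})$. It also changes $\zeta$ by $O(\varepsilon h^d)$. As $d\ge2$, we get $\|\Gamma-\Gamma_j\|_\infty=o(\varepsilon)$. So on $B_j\cap\Omega$,
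$$p=p_{\theta_j}+o(\varepsilon),\qquad\text{where }p_\theta=\Gamma_j\big(f_0/(1-\varepsilon\theta)\big).$$
The unperturbed half of the cube ensures that $p_1-p_0\ge c\varepsilon$ on $B_j$.

Given a score $R$, let $\hat\theta_j=1$ if $R>(p_0+p_1)/2$ on at least half of $B_j$, and let $\hat\theta_j=0$ otherwise. The holes occupy a fraction $O(\varepsilon)$ of $B_j$. Hence
$$\int_{Q_j}|R-p|\,dP\ge c\,\varepsilon h^d\,\mathbb 1\{\hat\theta_j\ne\theta_j\}.\tag{16}$$

*The test errs with probability bounded below.* Let $\mathcal L$ be the likelihood ratio of $\theta_j=1$ against $\theta_j=0$ for the process in $Q_j$, averaged over the holes. Put $w=\mathbb 1_\Omega/(1-\varepsilon\chi_j)$, and let $w'$ be an independent copy. The Poisson likelihood formula gives
$$\mathbb E_0\mathcal L^2=\mathbb E\exp\Big(4n\int_{Q_j}f_0(w-1)(w'-1)\Big).$$
In Case I the exponent is at most $Cnh^d\varepsilon^2\le C$.

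In Case II the exponent is a sum of $\varepsilon h^d\rho^{-d}$ independent terms $Y$, one for each block. Each has mean zero, because $\mathbb Ew(x)=1$. Since $|w-1|\le2\varepsilon+\mathbb 1_O$ on a block,
$$|Y|\le Cn\rho^d\big(\varepsilon+\mathbb 1\{\text{both copies choose the same subcube}\}\big).$$
The event in this bound has probability $\varepsilon$. By (15), $|Y|\le C$, and so $\mathbb Ee^Y\le1+C\,\mathbb EY^2\le\exp(Cn^2\rho^{2d}\varepsilon)$. Multiplying over blocks gives $\mathbb E_0\mathcal L^2\le\exp(Cn^2\rho^dh^d\varepsilon^2)\le C$.

The two error probabilities of any test sum to at least $1/(2\mathbb E_0\mathcal L^2)$ [27, Lemmas 2.6 and 2.7]. Taking expectations in (16) and summing over the $h^{-d}/2$ cells proves (b). ∎

### 4.4 Comparison with the K-NN Score

Let $D(x)$ be the distance from $x$ to its $K$th nearest sample point. The score of [1, 4] is $\hat p_K(x)=\frac1n\#\{j:D_j\ge D(x)\}$.

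**Proposition 10.** *Let $d\ge2$ and $f(x)=\frac12+x^{(1)}$ on the unit cube. For every sequence $K=o(n)$ and all large $n$,*
$$\mathbb E\,\Delta(\hat p_K)\ge cn^{-1/(d+2)}.$$

**Proof.** Put $e(x)=\mathbb E|\hat p_K(x)-p(x)|$. The score is non-increasing in $D$. So whenever $p(x)>p(x')$,
$$e(x)+e(x')\ge\big(p(x)-p(x')\big)\Pr\{D(x)\ge D(x')\}.\tag{17}$$

Suppose that $K\le n^{2/(d+2)}$. Take $x'\in[\frac14,\frac12]^d$ and $x=x'+(\delta,\frac14,0,\dots,0)$, where $\delta=c_1K^{-1/2}$. The balls of radius $1/10$ about these points are disjoint and lie in the cube. With probability tending to one they contain at least $2K-1$ sample points.

Order those points by distance to their own center. Since $f$ is affine, given these distances each point belongs to the ball of $x'$ independently, with probability $f(x')/(f(x)+f(x'))=\frac12-O(\delta)$. For small $c_1$, Pinsker's inequality shows that a majority of the first $2K-1$ belong to that ball with probability at least $1/3$. In that event $D(x')\le D(x)$. Integrating (17) over $x'$ gives $\mathbb E\Delta\ge cK^{-1/2}\ge cn^{-1/(d+2)}$.

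Suppose that $K>n^{2/(d+2)}$, and define $t\to0$ by $n\omega t^d=8K/7$. For $x'\in[0.5,0.6]^d$, the ball $B(x',t)$ has mass at least $8K/(7n)$. For $x$ within $c_2t$ of the face $x^{(1)}=1$, with $c_2$ small, the ball $B(x,t)$ has mass at most $0.9K/n$. By Chebyshev's inequality, $D(x)>t\ge D(x')$ with probability tending to one.

So (17) gives $e(x)+e(x')\ge c$ for all such pairs. Then $e\ge c/2$ throughout one of the two regions, and $\mathbb E\Delta\ge ct\ge cn^{-1/(d+2)}$. ∎

For $\kappa=1$ and every $\beta>1$, the rate $\varepsilon_n$ is polynomially smaller than $n^{-1/(d+2)}$. As $\beta\to\infty$ its exponent tends to $2/(d+2)$, twice the exponent of this lower bound. A learning step can therefore improve on the K-NN score, as [1] suggested from experiments.

## 5 Rank-Based Anomaly Detection with One Neighbor

**Algorithm 1**

1. **Input.** A nominal sample, a level $\alpha$ and a test point $\eta$.
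2. **Training stage.** Compute nearest neighbor distances and quantize them to two levels. Fit $\hat g$ by (1) with a differentiable loss, or use the labels of Section 4.1 and fit by (11). Sort the values $\hat g(X_i)$.
3. **Testing stage.** Compute $\hat R_n(\eta)$ from (2), and report an anomaly if it is at most $\alpha$.

**Remark 1.** The first variant is consistent for every density and does not need the intrinsic dimension. The second is minimax optimal over $\mathcal F$, but its tuning uses $\beta$ and $\kappa$.

**Remark 2.** For fixed $d$ and $\beta$, the second variant tests a point in time $O(\log n)$. It evaluates one polynomial and performs one binary search.

**Remark 3.** Both rankers are trained only at nominal points. Our guarantees do not cover their values where $f=0$.

## 6 Conclusions

We have found necessary and sufficient conditions for the consistency of finely quantized rankAD. No regularity of the density is needed. A loss with a kink requires a growing number of neighbors, while a differentiable loss needs only one. On smooth densities with unknown irregular support, one-bit nearest neighbor labels attain the minimax rate. We have not settled adaptation to $\beta$ and $\kappa$, pointwise convergence of the Gaussian kernel ranker, or the case $K\to\infty$ with $m$ bounded.
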